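# Too Many Model Runs: Limits to the Consistency of Empirical Bayes Calibration with a Squared Exponential Emulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive computer models are routinely replaced by Gaussian process emulators, and further runs of the model are expected to improve predictions. Posterior consistency of empirical Bayes calibration has been established with the runs held fixed. We determine how far it extends when the number $s$ of runs grows with the number $n$ of observations, for zero-mean squared exponential priors and an emulator without a nugget. Suppose that there are $p$ inputs and $q$ calibration parameters, the observations are evenly spread, $s=O(n)$, and the hyperparameters lie in a compact set. For runs on a regular grid there is a sharp threshold at $s=\{\log n/(p\log\log n)\}^{p+q}$. Below it, the posterior is consistent for every bounded computer model. Above it, the posterior diverges for an explicit analytic model with no discrepancy. For random Latin hypercubes the threshold is $(\log n)^{p+q+o(1)}$, with divergence along a subsequence for a Baire-generic $C^\infty$ model. Maximum likelihood, with free amplitudes and length scales bounded only from above, does not remove the failure. The fitted emulator diverges along a subsequence for a generic $C^\infty$ model on random Latin hypercubes, and exponentially fast for an explicit analytic model on grids when $p\ge3$.

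## 1 Introduction

Predictions of physical quantities often combine a few experiments with a computer model that is slow to evaluate. In the framework of Kennedy and O'Hagan (2001), one Gaussian process (GP) emulates the model from $s$ runs, and a second describes its discrepancy from the physical process, which is observed $n$ times with noise.

Kejzlar, Son, Bhattacharya and Maiti (2021), henceforth KSBM, proposed an empirical Bayes version of this framework. They established posterior consistency for the physical process, uniformly over compact sets of hyperparameters. Their theorem treats the runs as fixed. Their examples use squared exponential kernels and Latin hypercubes with $s=n$ or $s=2n$, and they argue from numerical evidence that a large $s$ is benign because the conditional covariance of the emulator vanishes. We ask how many runs their theorem can tolerate.

The covariance does vanish (Madych and Nelson, 1992). The difficulty lies in the conditional mean. Interpolation with a fixed squared exponential kernel on an interval is subject to the Runge phenomenon (Platte and Driscoll, 2005; Platte, 2011), and Yarotsky (2013) found $C^\infty$ counterexamples for Bayesian optimization with such a kernel. These results do not settle the question, since calibration has two further defenses. The discrepancy can learn the error of the emulator from the observations, and the likelihood can shorten the length scales.

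Existing theory does not say whether these defenses succeed. Tuo and Wu (2018) prove consistency when the model need not be emulated, and Teckentrup (2020) treats emulators of finite smoothness with hyperparameters in compact sets. For maximum likelihood, Xu and Stein (2017) study the estimated amplitude, Karvonen and Oates (2023) prove ill-posedness at a fixed sample size, and Qaqish et al. (2026) treat data drawn from a GP with a nugget. See also Karvonen and Oates (2026) for a general case against this kernel. We know of no earlier proof that kriging with maximum likelihood length scales diverges for a fixed smooth function on space-filling designs. Our contributions are as follows.

a) For grids and hyperparameters in a compact set, we find the number of runs at which the discrepancy ceases to repair the emulator, including the leading constant. It is polylogarithmic in $n$.

b) For scattered designs, including random Latin hypercubes, we find the exponent of the corresponding threshold. In particular, the theorem of KSBM cannot be extended to the regime $s=n$ of their simulation study, even for $C^\infty$ models with no discrepancy.

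c) We show that the emulator can also diverge when maximum likelihood is free to choose arbitrarily short length scales. Under further conditions on $s$ or on the observation sites, the empirical Bayes posterior is then inconsistent at new inputs.

Our scattered counterexamples use polynomials that are small on the design and large near the boundary. This idea comes from Coppersmith and Rivlin (1992) and Platte et al. (2011), who work with equispaced points on an interval; Huang (2026) draws related conclusions for linear reconstruction in several variables. Category arguments for Bayesian inconsistency go back to Freedman (1965).

### 1.1 Outline of this paper

Section 2 describes the model and the designs, and Section 3 the estimators. Section 4 states the theorems and the lemmas behind them. Section 5 discusses their scope. All proofs are in the appendices.

## 2 Bayesian model and designs

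Let $\Omega=[-1,1]^p$ and $\Theta=[-1,1]^q$ with $p,q\ge1$, and put $d=p+q$ and $D=\Omega\times\Theta$. The data are
$$y_i=\zeta_0(t_i)+\sigma_0\epsilon_i\quad(i\le n),\qquad z_j=f(x_j)\quad(j\le s),$$
where the $\epsilon_i$ are independent $N(0,1)$, $\sigma_0>0$, $t_i\in\Omega$, and $X_s=\{x_1,\dots,x_s\}\subset D$. The designs need not be nested, and $s=s_n$. Throughout, $k=s^{1/d}$.

The physical process $\zeta_0$ is an arbitrary continuous function. All our negative results therefore apply to a perfect computer model, $\zeta_0=f(\cdot,\theta_0)$.

Write $R_\gamma(x,x')=\exp\{-\frac12\sum_j\gamma_j(x_j-x_j')^2\}$, so that the length scales are $\gamma_j^{-1/2}$. Its reproducing kernel Hilbert space (RKHS) is $H_\gamma$, with norm $\|\cdot\|_\gamma$. As in the examples of KSBM, the prior is $\zeta=f(\cdot,\theta)+\delta$ with independent
$$f\sim\mathcal{GP}(0,\eta_fR_\gamma),\qquad\delta\sim\mathcal{GP}(0,\eta_\delta R_{\gamma'}).$$
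Let $K_\gamma$ be the matrix of $R_\gamma$ on $X_s$. The emulator $I_\gamma f$ is the interpolant of $z$ with least $H_\gamma$ norm, and $\|I_\gamma f\|_\gamma^2=z^TK_\gamma^{-1}z$. Given the runs, $\zeta\sim\mathcal{GP}(\mu,\kappa)$, where
$$\mu=I_\gamma f(\cdot,\theta),\qquad \eta_\delta R_{\gamma'}\preceq\kappa\preceq\eta_\delta R_{\gamma'}+\eta_fR_{(\gamma_1,\dots,\gamma_p)}.\tag{1}$$

Let $Q_n$ be the empirical measure of the $t_i$. We use the following design assumptions.

- **(F)** There are $c,C>0$ such that, for each $a<1/p$ and all large $n$, every cube in $\Omega$ of side $\rho\ge n^{-a}$ has $Q_n$-measure between $c\rho^p$ and $C\rho^p$.
- **(G)** $X_s$ is the product grid with $k\ge2$ equally spaced nodes on each axis, endpoints included.
- **(S)** For some $1\le M_s=s^{o(1)}$ and all large $s$, every axis-parallel box in $D$ of volume $M_s/s$ contains between $1$ and $M_s^2$ points of $X_s$, and distinct points are at least $s^{-5}$ apart.

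**Remark 1.** Independent uniform samples and random Latin hypercubes satisfy (S) almost surely, with $M_s=\log^2s$. Each box lies between two boxes of comparable volume aligned with the $s$ strata of each axis, and there are at most $s^{2d}$ aligned boxes. Their counts are sums of independent or negatively associated indicators (Joag-Dev and Proschan, 1983), so Chernoff's bounds apply. Separation fails with probability $O(s^{-2})$, and the Borel–Cantelli lemma completes the argument. The same reasoning gives (F), which also holds for grids.

## 3 Prediction and parameter estimation

Let $\psi=(\theta,\eta_f,\gamma,\eta_\delta,\gamma',\sigma)$, where $\sigma$ is the working noise scale. Denote the posterior of $\zeta$ given $(y,z,\psi)$ by $\Pi_\psi$ and its mean by $\bar\zeta$. We write $\|\cdot\|_n$ for the $L^1(Q_n)$ norm, which is the one used by KSBM, and $\|\cdot\|_1$ for the $L^1(\Omega)$ norm. Inside the Euclidean norm $|\cdot|$, a function on $\Omega$ stands for its vector of values at the $t_i$. It is standard that
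$$\bar\zeta-\mu=\sigma^{-2}\sum_i\{y_i-\bar\zeta(t_i)\}\kappa(\cdot,t_i)=\arg\min_g\big\{|y-\mu-g|^2+\sigma^2\|g\|_\kappa^2\big\},\tag{2}$$
where $\|\cdot\|_\kappa$ is the RKHS norm of $\kappa$.

KSBM plug in $\hat\sigma_n^2=\sum_i(y_{i+1}-y_i)^2/\{2(n-1)\}$. Its mean lies in $[\sigma_0^2,\sigma_0^2+2\|\zeta_0\|_\infty^2]$, and $\hat\sigma_n$ is an $O(n^{-1/2})$-Lipschitz function of the errors. Almost surely, it therefore stays eventually in a fixed compact subset of $(0,\infty)$. We need nothing else about it. For the other parameters we consider two regimes.

**Parameters in a compact set.** Let $\Upsilon$ be a compact set of values of $\psi$, with all coordinates other than $\theta$ positive. The posterior is *consistent on* $\Upsilon$ if, almost surely,
$$\sup_{\psi\in\Upsilon}\Pi_\psi(\|\zeta-\zeta_0\|_n>\nu)\to0\quad\text{for all }\nu>0.$$
It *diverges on* $\Upsilon$ if, almost surely,
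$$\inf_{\psi\in\Upsilon}\|\bar\zeta-\zeta_0\|_n\to\infty\quad\text{and}\quad\sup_{\psi\in\Upsilon}\Pi_\psi(\|\zeta-\zeta_0\|_n\le B)\to0\quad\text{for all }B.$$
Both properties cover every estimator with values in $\Upsilon$, whether it is based on likelihood or on cross-validation. The statements about posterior mass also pass to any fully Bayesian analysis with a prior supported on $\Upsilon$.

**Maximum likelihood.** Fix $\gamma_-\in(0,1]$. We require $\gamma_j\ge\gamma_-$ for all $j$ and leave $\theta\in\Theta$ and $\eta_f,\eta_\delta,\gamma'_j>0$ free. Some upper bound on the length scales is needed because the likelihood can otherwise be unbounded.

A *joint estimate* $\hat\psi$ has $\sigma=\hat\sigma_n$ and brings $-\log p(y,z\mid\psi)$ within $1$ of its infimum. A *runs-only estimate* does the same for $-\log p(z\mid\eta_f,\gamma)$. The best amplitude for the runs is $\eta_f=\|I_\gamma f\|_\gamma^2/s$. At this value, $-2\log p(z\mid\eta_f,\gamma)$ equals a constant plus $s\mathcal L(\gamma)$, where
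$$\mathcal L(\gamma)=\log\|I_\gamma f\|_\gamma^2+\mathcal G(\gamma),\qquad\mathcal G(\gamma)=\frac1s\log\frac{\det K_\gamma}{\det K_{\gamma_-}}.\tag{3}$$
Here $\gamma_-$ also denotes the vector $(\gamma_-,\dots,\gamma_-)$.

## 4 Theoretical analysis and limits of consistency

Let $g_0(x)=1/(1+25x^2)$ be Runge's function. A property holds for *generic* $f\in C^\infty(D)$ if it holds on a countable intersection of dense open subsets of this Fréchet space. By Baire's theorem, such $f$ are dense. The generic sets below depend on the designs but not on $\zeta_0$.

### 4.1 Thresholds for the number of runs

**Theorem 1.** *Assume (F) and (G), and put*
$$s_n^*=\Big(\frac{\log n}{p\log\log n}\Big)^{p+q}.$$

*(a) If $\limsup s_n/s_n^*<1$, then for every bounded $f$ the posterior is consistent on every compact $\Upsilon$.*

*(b) If $\liminf s_n/s_n^*>1$ and $s_n=O(n)$, then for $f(t,\theta)=(2+\theta_1)\prod_{j\le p}g_0(t_j)$ the posterior diverges on every compact $\Upsilon$. Moreover, for some $c>0$, almost surely $\inf_\Upsilon\|\bar\zeta-\zeta_0\|_n\ge\exp(cs_n^{1/d})$ for all large $n$.*

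The threshold has a simple explanation. From $n$ observations, the discrepancy can learn polynomials of total degree up to $\log n/\log\log n$. The emulator makes an exponentially large error of total degree about $pk$ in $t$, and its own covariance cannot absorb more than the discrepancy does.

**Theorem 2.** *Assume (F) and (S).*

*(a) If $s_n\le(\log n)^a$ for some $a<p+q$, then for every bounded $f$ the posterior is consistent on every compact $\Upsilon$.*

*(b) If $s_n\ge(\log n)^a$ for some $a>p+q$ and $s_n=O(n)$, then for generic $f\in C^\infty(D)$ and every compact $\Upsilon$, the posterior diverges on $\Upsilon$ along a subsequence.*

### 4.2 Estimation by maximum likelihood

Compactness prevents the length scales from shrinking. The next two theorems show that the likelihood need not shrink them even when it is allowed to.

**Theorem 3.** *Assume (S), and let $\gamma_-=\gamma_-(s)\in(0,1]$ be any sequence.*

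*(a) There is $c>0$ such that, for generic $f\in C^\infty(D)$ and infinitely many $s$, every runs-only estimate satisfies*
$$\inf_{\theta}\|I_{\hat\gamma}f(\cdot,\theta)-f(\cdot,\theta)\|_1\ge\exp(s^c).$$

*(b) Assume also (F) and $s_n\ge\max(n,n^a)$ for some $a>(p+q)/(2p)$. For generic $f\in C^\infty(D)$ there is a subsequence along which, almost surely, every joint estimate satisfies*
$$\Pi_{\hat\psi}(\|\zeta-\zeta_0\|_1\le B)\to0\quad\text{for all }B.\tag{4}$$

Part (b) includes $s=n$ when $p>q$. On grids there is an explicit example, and no subsequence is needed.

**Theorem 4.** *Assume (G), let $p\ge3$, let $\gamma_-$ be fixed, and let $f(t,\theta)=\theta_1+\sum_{j\le p}g_0(t_j)$.*

*(a) There are $c,C>0$ such that, for all large $k$, every runs-only estimate satisfies $\max_j\hat\gamma_j\le C$ and $\inf_\theta\|I_{\hat\gamma}f(\cdot,\theta)-f(\cdot,\theta)\|_1\ge e^{ck}$.*

*(b) If $s_n\ge n$ and all the $t_i$ are nodes of the grid in $\Omega$, then almost surely every joint estimate satisfies (4).*

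### 4.3 Supporting lemmas

Let $\mathcal P_N$ be the polynomials of total degree at most $N$. Lemmas 1–3 hold on $[-1,1]^d$ for any $d\ge1$. The first compares $H_\gamma$ with polynomials.

**Lemma 1.** *Let $\gamma\in[\gamma_-,\Gamma]^d$ with $\gamma_-\le1$.*

*(i) For $g\in H_\gamma$, $u\in\mathbb R^d$ and $N\ge1$,*
$$|\partial_u^Ng|\le\|g\|_\gamma\sqrt{N!}\,\Big(2\sum_j\gamma_ju_j^2\Big)^{N/2},\qquad\operatorname{dist}_\infty(g,\mathcal P_N)\le\|g\|_\gamma(6d\Gamma/N)^{N/2}.$$

*(ii) For $P\in\mathcal P_N$ and an integer $L\ge\max(N,1)$, there is $g\in H_\gamma$ with*
$$\|g\|_\gamma\le\|P\|_\infty L^{d/2}(C_dL/\gamma_-)^{N/2},\qquad\|g-P\|_\infty\le d\|P\|_\infty(2\Gamma/L)^L.$$

The second is a subexponential form of a sampling inequality of Madych and Nelson (1992).

**Lemma 2.** *If $N\to\infty$ and sets $Y$ have fill distance $o(1/N)$, then $\|P\|_\infty\le e^{o(N)}\max_Y|P|$ uniformly over $P\in\mathcal P_N$. Under (F), if $N\to\infty$ and $N\le n^a$ with $a<1/p$, then $\|P\|_\infty\le e^{o(N)}\|P\|_n$ for $P\in\mathcal P_N$ on $\Omega$.*

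The third shows that the emulator reproduces polynomials of degree somewhat below $k$, and that short length scales carry a large determinant penalty.

**Lemma 3.** *Assume (G) or (S). Fix $0<\varepsilon<1/2$ and $A\ge1$, and put $m=k^{1-\varepsilon}$ and $\Lambda=\log(k/\gamma_-)$. The following hold for all large $s$, uniformly in $\gamma_-\in(0,1]$, $\gamma\in[\gamma_-,\infty)^d$ and $P\in\mathcal P_m$.*

*(i) $\lambda_{\min}(K_\gamma)\ge\exp(-k^{1+\varepsilon}\Lambda)$.*

*(ii) If $\max_j\gamma_j\le A\gamma_-$, then $\|I_\gamma P\|_\gamma\le\|P\|_\infty e^{(\deg P+d)\Lambda}$.*

*(iii) If $\max_j\gamma_j\le\sqrt{k\gamma_-}$ and $\|I_\gamma P\|_\gamma\le e^{Am\Lambda}$, then $\|I_\gamma P-P\|_\infty\le e^{-m}$.*

*(iv) $\mathcal G(\gamma)\ge0$. If $\max_j\gamma_j>\sqrt{k\gamma_-}$, then $\mathcal G(\gamma)\ge k^{1-\varepsilon/2}\Lambda$.*

The next two lemmas supply the counterexamples on grids and on scattered designs.

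**Lemma 4.** *Consider the one-dimensional grid with $k$ nodes, with $\gamma$ in a compact subset of $(0,\infty)$.*

*(i) For all $k\ge2$, $\lambda_{\min}(K_\gamma)\ge(Ck)^{-k}$ and $\|I_\gamma v\|_\infty\le C^k\|v\|_\infty$.*

*(ii) For a fixed affine $v$ and large $k$, $\|I_\gamma v\|_\gamma\le Ck^2$ and $\|I_\gamma v-v\|_\infty\le k^{-ck}$.*

*(iii) For large $k$, $I_\gamma g_0$ is uniformly within $k^{-ck}$ of a polynomial of degree at most $2k$. This polynomial has a Chebyshev coefficient of index at least $k-2$ and modulus at least $e^{ck}$.*

**Lemma 5.** *Assume (S). Let $r=s^{-\beta}$ with $2/(2p+q)\le\beta<2/d$. Let $m=k^{1-\varepsilon}$, with $0<\varepsilon<1/2$ so small that $\omega=m\sqrt r$ is a positive power of $s$. Let $Z\subset\Omega$ have at most $s^{o(1)}$ points in $[-1,-1+r]^p$. There is $c_1=c_1(d)>0$ such that, for large $s$, some $P_s\in\mathcal P_m$ satisfies:*

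*(i) $0\le P_s\le e^{o(m)}$ on $D$;*

*(ii) $P_s\le e^{-c_1\omega}$ on $X_s$, on $Z\times\Theta$, and wherever $\max_jt_j\ge-1+r$;*

*(iii) for every $\theta$, $P_s(\cdot,\theta)\ge e^{c_1\omega}$ on some cube of side $rs^{-o(1)}$, with the $o(1)$ uniform in $\theta$.*

*Furthermore, there are functions $h_s$ with $h_s=P_s$ on $X_s$ and $h_s\to0$ in $C^\infty(D)$.*

The last lemma shows that no choice of covariance repairs an error that the observations do not see.

**Lemma 6.** *If $|y-\mu|=O(\sqrt n)$, $\|\mu\|_1/\sqrt n\to\infty$, and $\sigma$ is bounded away from zero, then $\Pi_\psi(\|\zeta-\zeta_0\|_1\le B)\to0$ for all $B$, uniformly in $\kappa$.*

## 5 Conclusion

With squared exponential kernels and grids or random Latin hypercubes, the consistency theorem of KSBM extends to a polylogarithmic number of runs and fails from there up to $s=O(n)$. This does not contradict their theorem, which keeps the runs fixed. Nor does it contradict their simulation, whose computer model is an entire function.

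Our results are asymptotic and concern exact interpolation. They do not cover an emulator with a nugget or a Matérn kernel, or designs that cluster at the boundary. On scattered designs we obtain divergence only along subsequences. For joint maximum likelihood with $s=n$ and $p\le q$, we have proved neither consistency nor inconsistency.

## Appendix A. Proofs of Lemmas 1 and 2

In the appendices, $c$ and $C$ are positive constants that may change from line to line, and $T_l$ is the Chebyshev polynomial of degree $l$.

**Proof of Lemma 1.** The representer of $\partial_u^N$ at a point has squared norm $(2N-1)!!\,(\sum_j\gamma_ju_j^2)^N$, and $(2N-1)!!\le2^NN!$. This gives the first bound in (i). Taylor expansion at the origin and $N!\ge(N/e)^N$ give the second.

For (ii), put $w_\gamma(x)=\exp(-\frac12\sum_j\gamma_jx_j^2)$. We use the formula (Steinwart et al., 2006)
$$\Big\|w_\gamma\sum_\alpha c_\alpha x^\alpha\Big\|_\gamma^2=\sum_\alpha c_\alpha^2\,\alpha!\,\gamma^{-\alpha}.\tag{5}$$
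Let $E_L(v)=e^{-v}\sum_{l<L}v^l/l!$, so that $0\le1-E_L(v)\le\min(1,v^L/L!)$ for $v\ge0$. The function $g=P\prod_jE_L(\gamma_jx_j^2/2)$ then satisfies the error bound. In one variable, for $a\le L$, (5) gives
$$\|x^aE_L(\gamma x^2/2)\|_\gamma^2=\gamma^{-a}\sum_{l<L}\frac{(2l+a)!}{4^l\,l!^2}\le L(3L/\gamma)^a.$$
Norms multiply over coordinates. The monomial coefficients of $P$ have absolute sum at most $C^N\|P\|_\infty$, as its Chebyshev expansion shows. The norm bound follows. ∎

**Proof of Lemma 2.** Fix $0<\varepsilon<1$, let $L=\lceil\varepsilon N\rceil$ and $A=10/\varepsilon$, and set
$$T(\varphi)=P(\cos\varphi_1,\dots,\cos\varphi_d)\prod_j\sin^L\varphi_j.$$
In each variable, $T$ is a trigonometric polynomial of degree at most $N+L$ with zeros of order $L$ on $\pi\mathbb Z$. Taylor's formula and Bernstein's inequality give
$$|T(\varphi)|\le\|T\|_\infty\frac{\{(N+L)\operatorname{dist}(\varphi_j,\pi\mathbb Z)\}^L}{L!}\le\|T\|_\infty(A|\sin\varphi_j|)^L.$$
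Removing the sine factors one variable at a time yields $\|P\|_\infty\le A^{dL}\|T\|_\infty$.

The same bound shows that $|\sin\varphi_j|\ge1/A$ for all $j$ at a maximizer of $|T|$. Near such a point the arccosine is Lipschitz, so some point of $Y$ has angles within $o(1/N)$ of the maximizer. By Bernstein's inequality, $|T|\ge\|T\|_\infty/2$ there. Hence $\|P\|_\infty\le2A^{dL}\max_Y|P|$ for large $N$, and $\varepsilon$ is arbitrary.

For the second claim, divide $\Omega$ into cubes of side $\rho\asymp1/(N\log N)$. Let $Y$ contain, from each cube, the $t_i$ with smallest $|P(t_i)|$. By (F), $\max_Y|P|\le C\rho^{-p}\|P\|_n$. ∎

## Appendix B. Proof of Lemma 3

We use the following construction here and in Appendix D. Let $\chi$ be a quadratic polynomial with $0\le\chi\le4d$ on $D$, let $0<r\le1$, and set
$$U=T_M\big(1+(r-\chi)/(4d)\big)^2\in\mathcal P_{4M}.$$
Since $\frac12(1+\sqrt{2v})^M\le T_M(1+v)\le e^{M\sqrt{2v}}$ for $v\ge0$, we have on $D$
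$$0\le U\le e^{CM\sqrt r},\qquad U\le1\ \text{ if }\chi\ge r,\qquad U\ge\tfrac14e^{cM\sqrt r}\ \text{ if }\chi\le r/2.\tag{6}$$

**Part (i).** We first find polynomials $u_i\in\mathcal P_N$, with $N\le k^{1+\varepsilon/2}$, such that $u_i(x_l)=1_{\{i=l\}}$ and $\|u_i\|_\infty\le C^N$. Under (G), products of Lagrange polynomials work with $N=d(k-1)$, since each factor is bounded by $(2e)^k$.

Under (S), take $\chi=|x-x_i|^2$, $r=(2k)^{-2}$ and $M=\lceil k^{1+\varepsilon/3}\rceil$. The ball $\{\chi<r\}$ contains at most $M_s^2$ design points. Multiply $U$ by $|x-x_l|^2$ for each of these other than $x_i$, and normalize the product to equal $1$ at $x_i$. By separation, and because $U$ is largest at $x_i$, the result is bounded by $\exp(s^{o(1)})$. At every other design point it is at most $\exp(s^{o(1)}-ck^{\varepsilon/3})\le1/(2s)$. The matrix of these values is within $1/2$ of the identity in the row-sum norm. Inverting it gives the $u_i$.

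For $v\in\mathbb R^s$, the function $w_{\gamma_-}\sum_iv_iu_i/w_{\gamma_-}(x_i)$ interpolates $v$. By (5) and the least-norm property,
$$v^TK_{\gamma_-}^{-1}v\le s|v|^2(CN/\gamma_-)^N.\tag{7}$$
Finally, $K_\gamma$ is the entrywise product of $K_{\gamma_-}$ and a correlation matrix. Schur's product theorem gives $\lambda_{\min}(K_\gamma)\ge\lambda_{\min}(K_{\gamma_-})$, and (i) follows.

**Part (ii).** Apply Lemma 1(ii) with $L=\lceil k^{3/2}\rceil$. For large $k$,
$$\|g\|_\gamma\le\tfrac12\|P\|_\infty e^{(\deg P+d)\Lambda},\qquad\|g-P\|_\infty\le d\|P\|_\infty e^{-L\Lambda}.$$
Part (i) then gives $\|I_\gamma(P-g)\|_\gamma\le\frac12\|P\|_\infty$, while $\|I_\gamma g\|_\gamma\le\|g\|_\gamma$.

**Part (iii).** Let $N=\lceil k^{1-\varepsilon/2}\rceil$. For large $k$ we have $6d\sqrt{k\gamma_-}/N\le e^{-\Lambda/4}$. By Lemma 1(i), $I_\gamma P$ is within $e^{Am\Lambda-N\Lambda/8}\le e^{-N\Lambda/9}$ of some $\pi\in\mathcal P_N$. In particular, $|\pi-P|\le e^{-N\Lambda/9}$ on $X_s$. The fill distance of $X_s$ is at most $k^{-1+o(1)}=o(1/N)$, so Lemma 2 applied to $\pi-P$ proves the claim.

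**Part (iv).** Oppenheim's inequality states that entrywise multiplication by a correlation matrix does not decrease the determinant of a positive semidefinite matrix. Thus $\mathcal G$ is nondecreasing in each coordinate. It suffices to treat the case in which one coordinate is $\gamma_j=\sqrt{k\gamma_-}=\gamma_-e^{\Lambda/2}$ and the others equal $\gamma_-$.

We expand the determinant, as in the study of flat limits (Barthelmé and Usevich, 2021). Write $K_\gamma=W_\gamma G_\gamma W_\gamma$, where
$$W_\gamma=\operatorname{diag}(w_\gamma(x_i)),\qquad G_\gamma=\sum_\alpha\frac{\gamma^\alpha}{\alpha!}v_\alpha v_\alpha^T,\qquad v_\alpha=(x_i^\alpha)_{i\le s}.$$
Let $G^N_\gamma$ be the part of the sum with $|\alpha|\le N=\lceil k^{1+\varepsilon/(2d)}\rceil$. At $\gamma_-$, the omitted part has norm at most
$$s\sum_{l>N}(d\gamma_-)^l/l!\le Cse^{-N\Lambda}.$$
We have $\lambda_{\min}(G_{\gamma_-})\ge\lambda_{\min}(K_{\gamma_-})$. Part (i), with $\varepsilon/(4d)$ in place of $\varepsilon$, therefore gives $G^N_{\gamma_-}\succeq\frac12G_{\gamma_-}$.

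By the Cauchy–Binet formula,
$$\det G_\gamma^N=\sum_{\mathcal A}\det\big[(v_\alpha)_{\alpha\in\mathcal A}\big]^2\prod_{\alpha\in\mathcal A}\frac{\gamma^\alpha}{\alpha!},$$
where $\mathcal A$ runs over sets of $s$ multi-indices of degree at most $N$. At most $(N+1)^{d-1}$ of these share a value of $\alpha_j$. Hence every $\mathcal A$ satisfies $\sum_{\alpha\in\mathcal A}\alpha_j\ge cs^2/N^{d-1}$. Comparing the expansions at $\gamma$ and $\gamma_-$ term by term, and using $\det W_\gamma^2\ge e^{-sd\sqrt k}$, we get
$$\mathcal G(\gamma)\ge ck^{1-(d-1)\varepsilon/(2d)}\Lambda-\log2-d\sqrt k\ge k^{1-\varepsilon/2}\Lambda.\qquad∎$$

## Appendix C. Proof of Lemma 4

The eigenvalue bound follows from (7) with $N=k-1$. It gives $\|I_\gamma v\|_\gamma\le(Ck)^{k/2}\|v\|_\infty$. By the classical remainder formula and Lemma 1(i), $I_\gamma v$ is within $\|I_\gamma v\|_\gamma(C/k)^{k/2}$ of the Lagrange interpolant of $v$. This proves (i). Together with Lemma 3(ii), it also proves (ii).

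For (iii), let $k'$ be the even number among $k-1$ and $k-2$. Let $\Delta$ be the divided difference of order $k'$ on the first $k'+1$ nodes. Its weights have absolute sum $(k-1)^{k'}/k'!\le e^k$.

With $a=1/5$, we have $g_0(x)=a\operatorname{Im}(x-ia)^{-1}$. The divided difference of $(x-ia)^{-1}$ is the reciprocal of $\prod_j(x_j-ia)$ over the nodes used. The product over all $k$ nodes is imaginary for odd $k$ and real for even $k$. If $W$ is its modulus, then $|\Delta g_0|$ equals $a/W$ in the first case and $a^2/W$ in the second. A Riemann sum gives
$$-\frac{\log W}{k}\to1-\tfrac12\log(1+a^2)-a\arctan(1/a)=0.7057\ldots$$
Thus $|\Delta g_0|\ge e^{0.705k}$ for large $k$.

Fix a small $\varepsilon>0$ and let $N=\lceil(1+\varepsilon)k\rceil$. By Lemma 1(i), $I_\gamma g_0$ is within $(Ck)^{k/2}(C/N)^{N/2}\le k^{-ck}$ of a polynomial $\tilde g=\sum_{l\le N}c_lT_l$. Consequently $\Delta\tilde g=\Delta g_0+o(1)$.

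For $l<k'$ we have $\Delta T_l=0$. For $k'\le l\le N$, use $|T_l(z)|\le(2|z|+1)^l$ and Cauchy's estimate on circles of radius $1/\varepsilon$:
$$|\Delta T_l|\le\|T_l^{(k')}\|_\infty/k'!\le(2+3\varepsilon)^{k'}(3+2/\varepsilon)^{N-k'}.$$
Since $\log2<0.7$, this is at most $e^{0.7k}$ when $\varepsilon$ is small and $k$ is large. Some $l\ge k'$ therefore has $|c_l|\ge e^{0.004k}$. ∎

## Appendix D. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Choose $O(r^{-q/2})=O(s)$ points $\theta^{(i)}\in\Theta$ such that every $\theta$ is within $\sqrt r/2$ of one of them. Let $U_i$ be the polynomial in (6) with $M=\lfloor m/5\rfloor$ and
$$\chi_i(t,\theta)=\sum_{j\le p}(1+t_j)+|\theta-\theta^{(i)}|^2.$$
Choose $c_1$ so that $U_i\ge e^{4c_1\omega}$ on $\{\chi_i\le r/2\}$ for large $s$.

The set $\{\chi_i<r\}$ lies in a box of volume at most $2^qr^{p+q/2}\le2^q/s$, so it contains at most $s^{o(1)}$ design points. Let $A_i$ consist of the first coordinates of these points and of the points of $Z\cap[-1,-1+r]^p$. Define
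$$P_s=e^{-2c_1\omega}\sum_iU_iV_i,\qquad V_i(t)=\prod_{a\in A_i}(t_1-a)^2,$$
where $t_1$ is the first coordinate of $t$. The degree is at most $4M+s^{o(1)}\le m$, and $V_i\le\exp(s^{o(1)})$.

Property (i) follows from (6) and $\omega=o(m)$. At each point listed in (ii) and for each $i$, either $V_i=0$ or $U_i\le1$. This proves (ii).

For (iii), take $\theta^{(i)}$ nearest to $\theta$. Then $\chi_i\le r/2$ for $t\in[-1,-1+r/(4p)]^p$. The interval $[-1,-1+r/(4p)]$ has a subinterval of length $rs^{-o(1)}$ free of $A_i$. On its middle third, $V_i\ge\exp(-s^{o(1)})$. All the other terms of $P_s$ are nonnegative, so (iii) follows.

Finally, let $h_s$ be a sum of disjoint smooth bumps of radius $s^{-5}/2$ and heights $P_s(x_j)$. Its derivatives of order $l$ are $O(s^{5l}e^{-c_1\omega})$, which tends to zero. ∎

**Proof of Lemma 6.** Bounding the normal density shows that, for $\xi\sim N(a,v)$,
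$$\Pr(|\xi|\le B)\le B/\sqrt v,\qquad\Pr(|\xi|\le B)\le B/(|a|-B)\ \text{ if }|a|>B.\tag{8}$$
Take $\xi=\int_\Omega\zeta\operatorname{sign}\mu$, so that $|\xi|\le\|\zeta\|_1$. Its posterior mean is $\|\mu\|_1+b^T(y-\mu)$ for some $b\in\mathbb R^n$. Its posterior variance equals the variance of $\xi-b^Ty$ in the working model given $z$. This is at least $\sigma^2|b|^2$ because the errors are independent of $\zeta$.

Either the mean is at least $\|\mu\|_1/2$, or $|b|\ge\|\mu\|_1/(2|y-\mu|)$, which tends to infinity. In both cases (8) applies, with $B+\|\zeta_0\|_1$ in place of $B$. ∎

## Appendix E. Proofs of Theorems 1 and 2

All bounds in this appendix are uniform over $\Upsilon$. Almost surely, $|y|=O(\sqrt n)$. Put $J=\log n/\log\log n$. If $N\sim aJ$, then $N^N=n^{a+o(1)}$ and $C^N=n^{o(1)}$.

By (1) and the inclusion and sum theorems for RKHSs (Aronszajn, 1950), $\|g\|_\kappa\le C\|g\|_{\gamma'}$. Moreover, each $g$ in the RKHS of $\kappa$ is a sum of two functions whose squared exponential RKHS norms are at most $C\|g\|_\kappa$. Lemma 1(i) therefore gives
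$$\operatorname{dist}_\infty(g,\mathcal P_N)\le\|g\|_\kappa(C/N)^{N/2}.\tag{9}$$

**Step 1) The emulator below the threshold.** We claim that in part (a) of either theorem there is $\varepsilon>0$ such that
$$\|\mu\|_\infty\le n^{o(1)},\qquad\operatorname{dist}_\infty(\mu,\mathcal P_N)\to0\quad\text{for }N=\lfloor(1-\varepsilon)J\rfloor.\tag{10}$$
Under (S), Lemma 3(i) gives $\|I_\gamma f\|_\infty\le\|I_\gamma f\|_\gamma\le n^{o(1)}$, and Lemma 1(i) gives (10). The finitely many small values of $s$ affect only constants.

Under (G), choose $\varepsilon$ with $pk\le(1-2\varepsilon)J$ for large $n$. Interpolation factorizes over the coordinates. By Lemma 4(i), $\|\mu\|_\infty\le C^k$, and $\mu$ is the interpolant on the $p$-dimensional grid of data bounded by $C^k$. The kernel matrix of that grid is a Kronecker product, so the RKHS norm of $\mu$ is at most $C^kk^{pk/2}\le n^{1/2-\varepsilon+o(1)}$. Lemma 1(i) again gives (10).

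**Step 2) Consistency.** By (10) and the Weierstrass theorem, $\zeta_0-\mu$ is within $o(1)$ of a polynomial in $\mathcal P_N$ with supremum norm at most $n^{o(1)}$. Lemma 1(ii) with $L=N$ yields $g$ such that
$$\|\zeta_0-\mu-g\|_\infty\to0,\qquad\|g\|_\kappa^2\le n^{1-\varepsilon+o(1)}.$$
Let $K=(\kappa(t_i,t_l))$ and $S=K(K+\sigma^2I)^{-1}$. At the observation sites, the posterior covariance is $\sigma^2S$ and
$$\bar\zeta-\zeta_0=-(I-S)(\zeta_0-\mu)+\sigma_0S\epsilon.$$
The minimizing property in (2), applied to noiseless data, gives
$$|(I-S)(\zeta_0-\mu)|^2\le|\zeta_0-\mu-g|^2+\sigma^2\|g\|_\kappa^2=o(n).$$

Let $E$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of $\mathcal P_{\lceil\log n\rceil}$. It has rank $O(\log^pn)$ and does not depend on $\psi$. By (2), $Sv$ is the value vector of a function with $\kappa$-norm at most $|v|/\sigma$. Hence (9) gives $\|S(I-E)\|=\|(I-E)S\|\to0$. It follows that $\operatorname{tr}S=o(n)$. Chi-squared tail bounds give $|S\epsilon|\le|E\epsilon|+o(|\epsilon|)=o(\sqrt n)$ almost surely.

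The posterior expectation of $n^{-1}|\zeta-\zeta_0|^2$ thus tends to zero. This proves part (a) of both theorems.

**Step 3) What the observations can correct.** The two expressions in (2) give
$$\|\bar\zeta-\mu\|_\kappa\le C\min\{n(1+\|\bar\zeta\|_n),\ \sqrt n(1+\|\mu\|_\infty)\}.$$
Write $\operatorname{dist}_n$ for distance in $\|\cdot\|_n$. By (9), for every $N\ge1$,
$$\operatorname{dist}_n(\mu,\mathcal P_N)\le\|\bar\zeta\|_n+(C/N)^{N/2}\min\{n(1+\|\bar\zeta\|_n),\ \sqrt n(1+\|\mu\|_\infty)\}.\tag{11}$$
To prove divergence it suffices to show that $\inf_\Upsilon\|\bar\zeta\|_n\to\infty$. The statement about posterior mass then follows by applying (8) to $\int\zeta\operatorname{sign}\bar\zeta\,dQ_n$.

**Step 4) Proof of Theorem 1(b).** By factorization and Lemma 4, $\|\mu\|_\infty\le C^k$ and
$$\mu(t)=b\prod_{j\le p}\tilde g_j(t_j)+o(1)$$
uniformly in $t$. Here $b=2+\theta_1+o(1)$, and the $\tilde g_j$ are the polynomials of Lemma 4(iii).

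The product has a tensor Chebyshev coefficient of total degree at least $p(k-2)$ and modulus at least $e^{ck}$. Put $N=p(k-2)-1$. Subtracting $\pi\in\mathcal P_N$ does not change this coefficient, and every such coefficient is at most $2^p$ times the supremum norm. Since $2pk=O(n^{1/d})$ and $d>p$, Lemma 2 gives $\operatorname{dist}_n(\mu,\mathcal P_N)\ge e^{ck/2}$.

By hypothesis, $\liminf N\log N/\log n>1$. Hence $(C/N)^{N/2}\sqrt n\,C^k\to0$, and (11) gives $\|\bar\zeta\|_n\ge e^{ck/2}-o(1)$.

**Step 5) Proof of Theorem 2(b).** We use the following principle.

> **(B)** Let $\mathcal O_n\subset C^\infty(D)$ be open. Suppose that every nonzero polynomial is the limit of a sequence $f_n$ with $f_n\in\mathcal O_n$ for all large $n$. Then a generic $f$ lies in infinitely many $\mathcal O_n$.

It holds because polynomials are dense in $C^\infty(D)$, so each $\bigcup_{n\ge n_0}\mathcal O_n$ is open and dense.

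Put $N=\lceil\log n\rceil$. Apply Lemma 5 with $\beta=2/(2p+q)$, $Z=\emptyset$, and $\varepsilon$ so small that $N=o(m)$. This is possible because $a>d$. Let $\mathcal O_n$ be the set of $f$ for which
$$\inf_\Upsilon\operatorname{dist}_n(\mu,\mathcal P_N)>e^{c_1\omega/2}.$$
It is open because, for fixed $n$, the operators $I_\gamma$ are uniformly bounded on $\Upsilon$.

Fix a polynomial $F$ and take $f=F+h_s$. Its runs coincide with those of $F+P_s$. Lemma 3(ii) and (iii) therefore give $\mu=(F+P_s)(\cdot,\theta)+o(1)$. Since $s=O(n)$ and $\beta<1/p$, assumption (F) applies to the cube in Lemma 5(iii). Thus $\|\mu\|_n\ge e^{(c_1-o(1))\omega}$.

On $\Omega'=[-1+r,1]^p$, however, $\mu$ is bounded. Let $\pi\in\mathcal P_N$. Divide $\Omega'$ into cubes whose side is a small multiple of $N^{-2}$, and choose in each the observation site minimizing $|\mu-\pi|$. Assumption (F) and Markov's inequality for polynomials give
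$$\sup_{\Omega'}|\pi|\le CN^{2p}(1+\|\mu-\pi\|_n).$$
By the extremal property of Chebyshev polynomials, passing from $\Omega'$ to $\Omega$ costs a factor of at most $e^{CN\sqrt r}=e^{o(\omega)}$. Therefore
$$\|\mu\|_n\le\|\mu-\pi\|_n+\|\pi\|_\infty\le e^{o(\omega)}(1+\|\mu-\pi\|_n).$$
It follows that $F+h_s\in\mathcal O_n$ for large $n$.

By (B), a generic $f$ lies in infinitely many $\mathcal O_n$. Along this subsequence, the first term of the minimum in (11) gives $e^{c_1\omega/2}\le2\|\bar\zeta\|_n+1$ eventually. Intersecting the generic sets over an exhausting sequence of compact $\Upsilon$ completes the proof. ∎

## Appendix F. Proof of Theorem 3

For (a), apply Lemma 5 with $\beta=2/(2p+q)$ and $Z=\emptyset$. For (b), use $\beta=\max\{2/(2p+q),1/(ap)\}<2/d$ and $Z=\{t_1,\dots,t_n\}$. Then $r\le n^{-1/p}$, so by (F) the corner cube contains at most $n^{o(1)}\le s^{o(1)}$ points of $Z$. Let $\Lambda=\log(k/\gamma_-)$.

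**Step 1) A generic property.** Consider the following property of $f$: $\mathcal L(\gamma_-)\le3m\Lambda$, and for all $\theta$ and all admissible $\gamma$ with $\mathcal L(\gamma)\le7m\Lambda$,
$$|I_\gamma f(t,\theta)|\le\|f\|_\infty+1\ \text{ for }t\in Z,\qquad\|I_\gamma f(\cdot,\theta)\|_1\ge e^{c_1\omega/2}.\tag{12}$$
We show that, for each nonzero polynomial $F$ and all large $s$, it holds on a neighborhood of $F+h_s$. By (B), applied to the interiors of these sets, a generic $f$ then has the property infinitely often.

Put $P=F+P_s$, and let $\|f-F-h_s\|_\infty<s^{-1}e^{-k^2\Lambda}$. By Lemma 3(i), $\|I_\gamma(f-P)\|_\gamma=o(1)$ uniformly over admissible $\gamma$. Lemma 3(ii) gives $\mathcal L(\gamma_-)\le3m\Lambda$.

Suppose that $\mathcal L(\gamma)\le7m\Lambda$. We have
$$\|I_\gamma f\|_\gamma\ge\max_j|z_j|\ge\|F\|_\infty/2,$$
so (3) gives $\mathcal G(\gamma)\le7m\Lambda+C$. Lemma 3(iv) now forces $\max_j\gamma_j\le\sqrt{k\gamma_-}$. Since $\mathcal G\ge0$, (3) also gives $\|I_\gamma P\|_\gamma\le e^{4m\Lambda}$. By Lemma 3(iii), $\|I_\gamma f-P\|_\infty=o(1)$, and (12) follows from Lemma 5.

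**Step 2) Runs-only estimates.** These satisfy $\mathcal L(\hat\gamma)\le\mathcal L(\gamma_-)+2/s$. Whenever $f$ has the property of Step 1, (12) applies to $\hat\gamma$. Since $\omega$ is a positive power of $s$, this proves (a).

**Step 3) Joint estimates.** We work along the subsequence on which $f$ has the property. Factor $p(y,z\mid\psi)=p(z\mid\eta_f,\gamma)\,p(y\mid z,\psi)$. The covariance of $y$ given $z$ dominates $\hat\sigma_n^2I$, so $-2\log p(y\mid z,\psi)\ge-Cn$ for all parameter values.

Consider the reference point with $\gamma=\gamma_-$, $\eta_f=\|I_{\gamma_-}f\|_{\gamma_-}^2/s\le e^{3m\Lambda}$, $\eta_\delta=1$, and any $\theta$ and $\gamma'$. There, (12) gives $|y-\mu|^2\le Cn$. Hadamard's determinant inequality then gives $-2\log p(y\mid z,\psi)\le n(3m\Lambda+C)$. Comparing $\hat\psi$ with this point and using $n\le s$, we obtain
$$\mathcal L(\hat\gamma)\le3m\Lambda+\frac ns(3m\Lambda+C)+\frac2s\le7m\Lambda.$$
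Thus (12) holds at $\hat\psi$, and Lemma 6 proves (b). ∎

## Appendix G. Proof of Theorem 4

Put $\Lambda=\log(k/\gamma_-)$ and $\Lambda_j=\max\{0,\log(k/\gamma_j)\}\le\Lambda$.

**Step 1) The determinant.** The one-dimensional kernel matrix is a diagonally scaled Vandermonde matrix. Its determinant is
$$\prod_{i=1}^{k-1}\big(1-e^{-4i\gamma_j/(k-1)^2}\big)^{k-i};$$
see Loh and Lam (2000). The $i$th base lies between $c(i/k)e^{-\Lambda_j}$ and $Ce^{-\Lambda_j}$. Taking the Kronecker product gives, uniformly in admissible $\gamma$,
$$\mathcal G(\gamma)=\frac k2\sum_{j\le d}(\Lambda-\Lambda_j)+O(k).$$

**Step 2) The norm.** Along a grid line in direction $j\le p$, the divided difference of $I_\gamma f$ from Appendix C equals $\Delta g_0$, whose modulus is at least $1$. Lemma 1(i) gives $1\le\|I_\gamma f\|_\gamma^2(2\gamma_j)^{k'}/k'!$. Also $\|I_\gamma f\|_\gamma\ge\max_i|z_i|\ge1$. Therefore
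$$\log\|I_\gamma f\|_\gamma^2\ge k\max_{j\le p}\Lambda_j-Ck.$$
Each summand of $f$ is a product of univariate factors, of which at most one is not affine. Lemma 4(i) and (ii) thus give $\mathcal L(\gamma_-)\le k\Lambda+Ck$. Bounding the maximum from below by the average and using $\frac12-\frac1p\ge\frac16$, we find
$$\mathcal L(\gamma)-\mathcal L(\gamma_-)\ge\frac k6\sum_{j\le d}(\Lambda-\Lambda_j)-Ck.\tag{13}$$

**Step 3) The estimates.** Runs-only estimates satisfy $\mathcal L(\hat\gamma)\le\mathcal L(\gamma_-)+C$. The joint estimates in (b) satisfy the same bound. To see this, use the reference point of Appendix F with $\theta$ at a grid node. All the points $(t_i,\theta)$ are then runs, so the emulator is exact and has zero variance there. This gives $-2\log p(y\mid z,\psi)\le Cn\le Cs$, and the comparison in Appendix F yields the bound.

By (13), $\max_j\hat\gamma_j\le C$ for large $k$. Lemma 4 now gives, uniformly on $D$,
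$$I_{\hat\gamma}f(t,\theta)=\theta_1+\sum_{j\le p}I_{\hat\gamma_j}g_0(t_j)+o(1).$$
This is bounded at the grid nodes of $\Omega$. For each $\theta$, it is also within $o(1)$ of a polynomial in $t$ of degree at most $2k$ with a Chebyshev coefficient of modulus at least $e^{ck}$. By Markov's inequality, the modulus of that polynomial exceeds half its maximum on a cube of side $c'k^{-2}$. Its $L^1$ norm is therefore at least $e^{ck/2}$ for large $k$. This proves (a), and Lemma 6 proves (b). ∎
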